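# Convex hull lower bounds for constant capacity flow sets on a path with a constant loss rate

Claude

*Autonomous unpublished manuscript*

**Abstract** Wolsey and Yaman described the convex hulls of several constant capacity flow sets on a path, including lot-sizing with sales and a constant stock bound, by projecting extended formulations of linear size. We show that results of this kind can fail under an arbitrarily small constant loss of stock. Let $c$ be the capacity and $b$ the stock bound, and let the stock have a half-life of $h$ periods, where $h$ is an integer and $60\le b/c\le h/60$. Then the stable set polytope of every graph with $g$ vertices is a projection of a face of the convex hull for $O(g^{18})$ periods. Consequently every extended formulation for $n$ periods has size $2^{\Omega(n^{1/18}/\log n)}$, with constants depending on $h$. There are no demands, there is one set-up variable per period, and $b$, $c$ and $h$ stay fixed as $n$ grows.

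**Keywords** Flow sets · Lot-sizing with sales · Stock losses · Convex hull · Extension complexity

**Mathematics Subject Classification** 90C11 · 90B30

## 1 Introduction

We study what happens to the convex hull of a constant capacity flow set on a path when a fixed fraction of the flow is lost from each node to the next. Given a capacity $c>0$, a stock bound $b$, a retention factor $0<\gamma\le1$ and an initial stock $0\le s_0\le b$, let $Y_n$ be the solution set of

$$s_t=\gamma s_{t-1}+x_t-y_t,\quad 0\le s_t\le b,\quad 0\le x_t\le cz_t,\quad y_t\ge0,\quad z_t\in\{0,1\}\qquad t\in[1,n].$$

The variables are stock $s_t$, production $x_t$, sales $y_t$ and set-ups $z_t$. Intervals of periods, indices or digit positions always consist of integers.

Setting $y=0$ gives a path flow set $X_n$, and setting $x=cz$ gives a discrete lot-sizing set $Z_n$. Imposing both leaves

$$B_n=\Big\{z\in\{0,1\}^n:\ \gamma^ts_0+c\sum_{i=1}^t\gamma^{t-i}z_i\le b\quad t\in[1,n]\Big\}.$$

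For $\gamma=1$ and $s_0=0$, these sets are covered by the results of Wolsey and Yaman [15], which extend the flow cover description of Padberg et al. [11]. If $r=b\bmod c>0$, then $\operatorname{conv}(Y_n)$ is obtained by adding to the linear relaxation the inequalities

$$s_t-s_j\le(c-r)\Big\lfloor\frac bc\Big\rfloor+\sum_{i=j+1}^t\min\{x_i,rz_i\}\qquad 0\le j<t\le n,\tag{1}$$

and it has an extended formulation of size $O(n)$. Their model is driven by prices and has no demands, so a few constants specify the feasible set for every horizon. A constant loss rate preserves this feature, and it is natural to look for an analogue of (1).

The closest earlier work is the following.

1. Waterer [14] shows that lot-sizing without conservation of stock reduces to the classical model by rescaling, and that the constant capacity case becomes NP-hard. The gain factors and demands are part of the input there.
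2. Morales [10] studies the convex hull of a storage unit and observes that a known extended formulation can grow exponentially under self-discharge. This leaves open whether some other formulation is compact.
3. Superpolynomial lower bounds on extended formulations are known for stable set polytopes [5, 7] and for knapsack polytopes [1, 13]. In the knapsack constructions, a hard instance is written into the weights. The weights of $B_n$ form a fixed geometric sequence. Geometric knapsacks with ratio at least 2 have a simple convex hull, see Gupte [8].

Throughout, we assume that

$$\gamma=2^{-1/h}\ \text{ for an integer } h,\qquad 60\le b/c\le h/60.\tag{2}$$

For any fixed $b\ge 60c$, this allows loss rates arbitrarily close to zero. Under (2), with constants depending only on $h$, we prove that:

1. the stable set polytope of every graph with $g$ vertices is a projection of a face of the convex hull of each of $X_n$, $Y_n$, $Z_n$ and $B_n$, with $n=O(g^{18})$;
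2. every linear extended formulation of these convex hulls has size $2^{\Omega(n^{1/18}/\log n)}$, and every semidefinite one has size $2^{n^{\Omega(1)}}$;
3. the same bounds hold for lossless path flow sets whose capacities and bounds grow by the factor $2^{1/h}$ per node, and for lot-sizing with loss and the constant demand $c-(1-\gamma)b$.

The difficulty is that the constraints contain no data in which to write a graph. In Sect. 2 we find a face of $\operatorname{conv}(B_n)$ that compares one binary number with $\rho$ times another, where $\rho$ is a fixed algebraic number. If the binary digits of $\rho$ are varied enough, this face simulates an arbitrary knapsack. The general bounds known for digits of algebraic numbers are far too weak to guarantee this, see Bugeaud and Evertse [2]. In Sect. 3 we therefore give a second construction that works whenever the first fails.

We say that a polytope $P$ *encodes* $P'$ if $P'$ is a coordinate projection of a face of $P$. This relation is transitive. It implies $\operatorname{xc}(P)\ge\operatorname{xc}(P')$, where $\operatorname{xc}$ is the least number of inequalities in an extended formulation. We pass to faces by fixing binary variables and by setting valid inequalities to equality.

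We write $\|v\|$ for the distance from $v$ to the nearest integer, and $\langle A\rangle=\sum_{i\in A}2^i$.

## 2 A knapsack face of $\operatorname{conv}(B_n)$

Scale so that $c=1$, and put

$$\theta=1/\gamma,\qquad \kappa=\theta-1,\qquad \delta=\theta^{32}-1,\qquad h'=\lfloor h/2\rfloor,\qquad \rho=\frac{\theta^{h'}\delta}{\kappa}=\sum_{k=h'}^{h'+31}\theta^k .$$

By (2) we have $h\ge3600$, and

$$32\kappa\le\delta\le 23/h<0.007,\qquad b\delta<0.39.\tag{3}$$

Also $0<\rho<64$. The number $\rho$ is algebraic, and it is irrational because $\theta$ has degree $h$.

For a 0–1 vector $z$ the stock is $s_t=\gamma s_{t-1}+z_t$. The bound $s_t\le b$ need only be checked in periods with production.

### 2.1 Steering the stock

**Lemma 1** *Let $t_1-t_0\ge0.49h$, $0\le s_{t_0}\le b$ and $b-\frac12\le\ell\le b$. Set $z_{t_1}=1$. One can choose $z_t$ for $t_0<t<t_1$ so that $\ell-\kappa<s_{t_1}\le\ell$, and $s_t\le b-\frac14$ in every production period strictly between $t_0$ and $t_1$.*

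*Proof* Produce in the $r$ periods immediately before $t_1$, where $r$ is smallest such that $s_{t_1}>\ell$. Since $2^{-1/50}h/50>b$, we have $r\le h/50$. Since $2^{-0.49}b+7<b-\frac12$, we have $r\ge7$. By minimality, $s_{t_1}\le\ell+1$.

Now move the first seven of these productions $\lceil h/4\rceil$ periods earlier. Move them one after another, one period at a time. They all remain at or after time $t_0+0.21h$. Each step lowers $s_{t_1}$ by less than $\kappa$, and all steps together would lower it by at least

$$7\cdot2^{-1/50}(1-2^{-1/4})>1.$$

Stop as soon as $s_{t_1}\le\ell$.

At each of the first seven productions, the stock is at most $2^{-0.21}b+7\le b-\frac14$. The other productions form an unbroken run ending at $t_1-1$. The stock never exceeds $1/(1-\gamma)$, so it is nondecreasing along this run. Finally, $s_{t_1-1}\le\theta(b-1)\le b-\frac14$. ∎

### 2.2 The face

A *block* is a nonempty finite set of nonnegative integers whose successive elements differ by at most 2. An *$N$-system* is a nonempty family of blocks $A_j\subseteq[0,N-20]$, $j\in J$, any two of which are at distance at least 5.

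A real number $D$ is *admissible* if $0.1\cdot2^N\le D\le1.8\cdot2^N$ and $\frac14\le D-\lfloor D\rfloor\le\frac34$. Writing $U=\sum_{i=0}^N2^iu_i$, define

$$K(D)=\Big\{(u,\xi)\in\{0,1\}^{N+1}\times\{0,1\}^J:\ U+\rho\sum_{j\in J}\langle A_j\rangle\xi_j\le D\Big\}.$$

**Proposition 1** *Assume (2). For every $N$-system there is an admissible $D$ such that $\operatorname{conv}(B_n)$ encodes $\operatorname{conv}(K(D))$ for all $n\ge h(N+3)$.*

*Proof* For $i\in[-1,N]$ let $p_i=h(i+2)$ and $p_i'=p_i+h'$. Call the pair of periods $(p_i,p_i+1)$ a *small switch*. For $i<N$, call $(p_i',p_i'+32)$ a *large switch*. Put $t^*=p_N'$. An index $i$, and its large switch, are *tied* if $i$ belongs to a block and is not its smallest element.

*A reference schedule.* The schedule $\bar z$ produces in the first period of each switch and is then idle up to and including the second. It also produces at $t^*$ and is idle afterwards.

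The gaps between switches, and those at the two ends, have length at least $0.49h$. Fill them in chronological order using Lemma 1, with the targets

- $\ell=b-\delta/8$ at $p_i'$, if $i$ is tied;
- $\ell=b-\kappa/5$ at $t^*$;
- $\ell=b-\frac12$ at the first period of every other switch.

Let $\bar s$ be the resulting stock. Fix $z_t=\bar z_t$ whenever $t$ is not one of the two periods of a switch.

*One production per switch.* Treat the switches in chronological order. Suppose that each earlier switch has exactly one production. Delaying a production increases the stock after it, so the stock entering the current switch is at least its reference value. Producing in both periods would then give, by (3), a stock of at least

$$\gamma^{32}(b-\tfrac12-\kappa)+1\ge b+\tfrac12-\kappa-b\delta>b .$$

Hence "at most one production" is valid for this switch, and we set it to equality.

Write $u_i=z_{p_i+1}$ and $w_i=z_{p_i'+32}$ for the decisions to delay. On the resulting face,

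$$s_t-\bar s_t\le\kappa\sum_{i:\,p_i+1\le t}\gamma^{t-p_i}u_i+\delta\sum_{i:\,p_i'+32\le t}\gamma^{t-p_i'}w_i,\tag{4}$$

with equality unless a delayed production is still pending at time $t$. As $\gamma^h=\frac12$, the two terms on the right are at most $2\kappa$ and $2\delta$.

*One decision per block.* Fix $w_i=0$ if $i$ lies in no block. Let $i$ be tied, and let $i'\ge i-2$ be its predecessor in its block. If $w_{i'}=1$ and $w_i=0$, then

$$s_{p_i'}>b-\delta/8-\kappa+\delta/4>b.$$

So $w_{i'}\le w_i$ is valid, and we set it to equality. All the $w_i$ with $i\in A_j$ now have a common value $\xi_j$.

*Only the bound at $t^*$ remains.* Take any binary $u$ and $\xi$, and any production period $t<t^*$. There are three cases.

- If $t$ is not in a tied switch, then $\bar s_t\le b-\frac14$, and (4) gives $s_t\le b$.
- If $t=p_i'+32$ with $i$ tied, then $\bar s_t\le\gamma^{32}b\le b-50\delta$, and (4) again gives $s_t\le b$.
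- If $t=p_i'$ with $i$ tied, then the block containing $i$ has $\xi_j=0$. Every earlier delayed large switch therefore has index at most $i-6$. The right side of (4) is at most $2\kappa+\delta/32<\delta/8$, so $s_t\le b$.

Since $\theta^{p_i}=2^{i+2}$, the remaining condition $s_{t^*}\le b$ reads

$$\tfrac12u_{-1}+U+\rho\sum_j\langle A_j\rangle\xi_j\le D_0:=2^N\theta^{h'}\,\frac{b-\bar s_{t^*}}{\kappa}.$$

The target at $t^*$ gives $0.2\cdot2^N\le D_0\le1.7\cdot2^N$. Fix $u_{-1}$ so that $D=D_0-u_{-1}/2$ has fractional part between $\frac14$ and $\frac34$. Then $D$ is admissible. ∎

The number $D$ depends on the blocks in a way that we do not control. The next section therefore constructs blocks that work for every admissible $D$.

**Observation 1** *Let $D$ be admissible, and let $I_j$ be integers with $|I_j-\rho\langle A_j\rangle|\le1$. For each binary $\xi$, exactly one binary $u$ satisfies*

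$$U+\sum_jI_j\xi_j=\lfloor D\rfloor.\tag{5}$$

Indeed, $N\ge20$ and $\sum_j|I_j|\le2^{N-13}+N$, so the required value of $U$ lies in $[0,2^{N+1}-1]$.

## 3 Stable set polytopes in the knapsack face

Let $\operatorname{STAB}(G)$ denote the stable set polytope of a graph $G$. This section proves the following.

**Proposition 2** *For every graph $G=([1,g],E)$ with $g\ge2$, there is an $N$-system with $N=O(g^{18})$ such that $\operatorname{conv}(K(D))$ encodes $\operatorname{STAB}(G)$ for every admissible $D$. The constant depends only on $\rho$.*

### 3.1 Numbers with restricted digits

Our blocks will be intervals from which pairwise nonadjacent elements have been removed. We first determine what such removals can achieve. Call an integer $i$ *active* for a real number $\omega$ if $i$ is even and $\|2^i\omega\|\ge\frac18$.

**Observation 2** *If $\|2^\tau\omega\|\ge2^{-k}$ for integers $\tau$ and $k\ge1$, then $[\tau-1,\tau+k]$ contains an integer that is active for $\omega$.*

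To see this, note that $\|2^i\omega\|$ doubles with $i$ as long as it is below $\frac14$. So $\|2^i\omega\|\ge\frac14$ for some $i\in[\tau,\tau+k]$. Then $\|2^{i-1}\omega\|\ge\frac18$, and one of $i-1$ and $i$ is even.

The next lemma uses a standard Fourier argument for sums with restricted digits; compare [3, 4].

**Lemma 2**

*(i) Let $Q\ge2$ be an integer. Suppose that, for each $q\in[1,Q]$, the finite set $I$ contains at least $9\log_2(2Q)$ integers active for $q\rho$. Then for every real $t$ there is a set $H\subseteq I$ of even integers with $\|\rho\langle H\rangle-t\|<Q^{-1/2}$.*

*(ii) Let $M\le2^\mu$ be an odd positive integer, where $\mu\ge2$ is an integer. Every residue class modulo $M$ contains $\langle H\rangle$ for some set $H\subseteq[0,18\mu^2]$ of even integers.*

*Proof* Write $e(v)=\exp(2\pi\sqrt{-1}\,v)$. Let $H$ be a uniformly random subset of the even elements of $I$. If $k$ of them are active for $\omega$, then

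$$|\mathbb E\,e(\omega\langle H\rangle)|=\prod_{i\in I\text{ even}}|\cos(\pi2^i\omega)|\le\cos(\pi/8)^k\le2^{-k/9}.\tag{6}$$

(i) The Fejér kernel satisfies

$$F(v)=\sum_{|q|<Q}\Big(1-\frac{|q|}Q\Big)e(qv)=\frac{\sin^2(\pi Qv)}{Q\sin^2(\pi v)}\le\frac1{4Q\|v\|^2}.$$

By (6), $\mathbb E\,F(\rho\langle H\rangle-t)\ge1-(Q-1)/(2Q)>\frac12$. Any $H$ with $F(\rho\langle H\rangle-t)>\frac12$ has the required property.

(ii) Take $I=[0,18\mu^2]$. For $q\in[1,M-1]$ and $\tau\ge0$ we have $\|2^\tau q/M\|\ge2^{-\mu}$. By Observation 2, any $\mu+2$ consecutive nonnegative integers include one that is active for $q/M$. So $I$ contains at least $9\mu$ of them, and (6) is at most $1/M$ for $\omega=q/M$. By Fourier inversion, each residue has probability at least $\frac1M(1-\frac{M-1}M)>0$. ∎

Now set

$$m=3g^2,\qquad Q=2^{8g^2},\qquad k_0=9\log_2(2Q).$$

Call an interval *rich* if, for each $q\in[1,Q]$, it contains at least $k_0$ integers active for $q\rho$. Let $\alpha_1=0$. For $j\in[1,m]$, let $\beta_j$ be smallest such that $[\alpha_j,\beta_j]$ is rich, and put $\alpha_{j+1}=\beta_j+5$. These numbers exist by Observation 2, since $\rho$ is irrational.

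We distinguish the cases $\beta_m\le C_0g^{18}$ and $\beta_m>C_0g^{18}$. The integer $C_0$ depends only on $\rho$ and is specified in Sect. 3.3.

### 3.2 The case $\beta_m\le C_0g^{18}$

We use the usual knapsack encoding of a graph. Number the edges $f=1,\dots,|E|$, and give the vertices and edges the weights

$$W_k=\sum_{f\ni k}4^f\quad(k\text{ a vertex}),\qquad W_f=4^f\quad(f\text{ an edge}).$$

Put $W=\sum_f4^f$. No carries occur in base 4. So a binary $\xi$ satisfies $\sum_jW_j\xi_j=W$ exactly when $\xi_k+\xi_l+\xi_f=1$ for every edge $f=kl$. Hence the knapsack polytope defined by $\sum_jW_j\xi_j\le W$ encodes $\operatorname{STAB}(G)$.

Let $\eta=2^{-2|E|-3}$, so that $(W+1)\eta\le\frac14$. Give each of the above items the target $t_j=\eta W_j$. Add auxiliary items with targets $\eta/2,\eta,2\eta,\dots,\frac12$. In total there are $g+3|E|+4\le m$ items.

Assign a different rich interval $[\alpha_j,\beta_j]$ to each item. By Lemma 2(i), we can remove even integers from it to obtain a block $A_j$ with

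$$\rho\langle A_j\rangle=I_j+t_j+\varepsilon_j,\qquad I_j\in\mathbb Z,\qquad\sum_j|\varepsilon_j|<mQ^{-1/2}<\eta/4.$$

These blocks form an $N$-system for $N=\beta_m+20$.

Let $D$ be admissible. Sums of auxiliary targets give every multiple of $\eta/2$ in $[0,1)$. Fix the auxiliary variables so that the sum $t$ of the selected targets satisfies

$$(W+\tfrac14)\eta\le D-\lfloor D\rfloor-t<(W+\tfrac34)\eta.$$

The inequality $U+\sum_jI_j\xi_j\le\lfloor D\rfloor$ is valid for $K(D)$, because the targets are nonnegative and $\frac34+\frac\eta4<1$. On its face (5), the constraint of $K(D)$ is equivalent to $\sum_jW_j\xi_j\le W$. By Observation 1, this face projects onto the knapsack polytope. Proposition 2 follows in this case.

### 3.3 The case $\beta_m>C_0g^{18}$

Here we find an integer multiple of $\rho$ whose binary expansion has few digit changes over a long range. A suitable pattern of removals from a block then affects $2^{-P}U$ modulo 1 at only a few positions $P$. We arrange for two blocks to affect the same position, and fix a digit of $U$ to prevent their both being selected.

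**The multiplier.** By the minimality of $\beta_j$, there is a $q_j\in[1,Q]$ such that $[\alpha_j,\beta_j]$ contains at most $k_0$ integers active for $q_j\rho$. Put

$$q_1\cdots q_m=2^\nu M\ \ (M\text{ odd}),\qquad\mu=m\log_2Q=24g^4,\qquad L=18\mu^2+4 .$$

Call an integer $\tau$ *quiet* if $\|2^\tau M\rho\|<2^{-2L}$, and *noisy* otherwise.

**Lemma 3** *The number of noisy integers $\tau\le\beta_m$ is $O(g^{12})$.*

*Proof* Let $\tau$ be noisy and put $\tau'=\tau-\nu$. For every $j$, the number $2^\tau M\rho$ equals $2^{\tau'}q_j\rho$ times a positive integer that is at most $2^\mu$. Hence $\|2^{\tau'}q_j\rho\|\ge2^{-3L}$. As $q_j\rho<2^L$, this forces $\tau'\ge-4L$.

Suppose that $\tau'\in[\alpha_j+1,\beta_j-3L]$. By Observation 2, the interval $[\tau'-1,\tau'+3L]\subseteq[\alpha_j,\beta_j]$ contains an integer active for $q_j\rho$. This allows at most $k_0(3L+2)$ values of $\tau'$ for each $j$. Only $O(mL)$ integers of $[-4L,\beta_m]$ lie outside these $m$ ranges. The total is $O(mk_0L)=O(g^{12})$. ∎

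Let $R=O(g^{12})$ be an integer upper bound on this number, with $R\ge L$.

By Lemma 2(ii) there are sets $H^-,H^+,H\subseteq[0,L-2]$ of even integers, with $H\ne\emptyset$, such that

$$1+\langle H^-\rangle,\qquad2^L-\langle H^+\rangle,\qquad\langle H\rangle\tag{7}$$

are all divisible by $M$. To obtain $H$, start with $\{L-2\}$ and correct its residue. Each number in (7) lies in $[1,2^L]$. Therefore

$$\|2^\tau\rho X\|<2^{-L}\qquad\text{if }X\text{ is one of the numbers (7) and }\tau\text{ is quiet.}\tag{8}$$

**Lemma 4** *There is a constant $C_1$, depending only on $\rho$, with the following property. Let $T$ be an integer with $R\le T\le\beta_m/2$, and let $a\in\{0.02,\,0.1\}$. Then there are an integer $o\in[T,C_1T]$ and a real $v$ such that*

$$2^o\rho\langle H\rangle\equiv v\pmod 1,\qquad a\le|v|<2a.$$

*Proof* The interval $[T,2T]$ contains a quiet $\tau$. Write $2^\tau\rho\langle H\rangle\equiv\varepsilon\pmod1$, where $|\varepsilon|<2^{-L}<a$ by (8). The positive integer $2^\tau\langle H\rangle$ is at most $2^{3T}$.

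Liouville's theorem gives a constant $c_\rho>0$ with $\|q\rho\|\ge c_\rho q^{1-\deg\rho}$ for all positive integers $q$. Hence $|\varepsilon|\ge2^{-O(T)}$. Choose $i\ge0$ with $a\le2^i|\varepsilon|<2a$, and take $o=\tau+i$ and $v=2^i\varepsilon$. ∎

We call $o$ an *offset* with *value* $v$. It is *strong* if $a=0.1$ and *weak* if $a=0.02$. Put

$$\Lambda_0=3mR,\qquad\Lambda=10^5m\Lambda_0=O(g^{16}).$$

Apply Lemma 4 five times to obtain strong offsets of size $O(g\Lambda)$, with successive gaps of at least $g\Lambda$. Keep three of them, $o_1<o_2<o_3$, whose values have the same sign. Let $d=o_3-o_1$ and $d'=o_2-o_1$.

Then obtain 50 weak offsets of size $O(g^2\Lambda)$, all at least $o_3+(2g+2)d$, again with gaps of at least $g\Lambda$.

All these offsets, and all positions considered below, are $O(g^2\Lambda)=O(g^{18})$, with constants independent of $C_0$. We choose $C_0$ so that they are at most $C_0g^{18}/2$. This justifies each use of Lemmas 3 and 4. We take $N=C_0g^{18}$.

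**Windows and tests.** The *main windows* are the intervals

$$V_k=o_3+2kd+[0,g\Lambda-1]\qquad k\in[1,g],$$

$$C_{i,l}=o_3+id+d'+[(l-1)\Lambda,\,l\Lambda-1]\qquad i\in[1,2g],\ l\in[1,g].$$

They are pairwise disjoint because $d'\ge g\Lambda$ and $d-d'\ge g\Lambda$. The *tests* are the following pairs of windows, each with a pair of strong offsets.

| Type | First window | Second window | Range | Offsets $(o,o')$ |
|---|---|---|---|---|
| 1 | $C_{i,l}$ | $C_{i+1,l}$ | $i\in[1,2g-1],\ l\in[1,g]$ | $(o_1,o_3)$ |
| 2 | $C_{2l-1,l}$ | $V_l$ | $l\in[1,g]$ | $(o_2,o_3)$ |
| 3 | $V_k$ | $C_{2k,l}$ | $kl\in E,\ k<l$ | $(o_1,o_2)$ |

There are at most $m$ tests. For each test there is an interval of $\Lambda$ positive integers $P$ such that $P+o$ lies in the first window and $P+o'$ in the second. We shall choose the *position* $P$ of the test in the middle third of this interval. The 52 *sites* of the test are $P+o$, $P+o'$, and the sums of $P$ with the weak offsets.

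Choose the positions one test at a time so that:

(a) sites of different tests are more than $4\Lambda_0$ apart;

(b) $S-P$ is quiet whenever $S$ is a site of one test and $P$ is either 0 or the position of another test.

At each step, (a) excludes at most $52^2m(8\Lambda_0+1)$ values and (b) excludes at most $104mR$. The middle third has more elements than these together, so the choice is possible.

Around each site $S$ that comes from a weak offset, place an *auxiliary window* $[S-2\Lambda_0,S+2\Lambda_0]$. All windows are now pairwise disjoint. Every site is at distance at least $2\Lambda_0$ from both ends of its window.

**The blocks.** In each window choose two integers $S^-$ and $S^+$ such that:

- $S^-$ is at distance between 5 and $\Lambda_0$ from the left end;
- $S^++L$ lies in the window, at distance between 5 and $\Lambda_0$ from the right end;
- $S^\pm-P$ is quiet for $P=0$ and for every test position $P$.

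This is possible because $\Lambda_0-4>(m+1)R$.

The block $A$ of the window is obtained from $[S^-,S^++L-1]$ by removing $S^-+H^-$, $S^++H^+$, and $S+H$ for each site $S$ in the window. As $\Lambda_0\ge3L$, the removed sets are disjoint and no two removed integers are adjacent. The blocks therefore form an $N$-system, and

$$\langle A\rangle=2^{S^+}\big(2^L-\langle H^+\rangle\big)-2^{S^-}\big(1+\langle H^-\rangle\big)-\sum_{S}2^S\langle H\rangle.\tag{9}$$

Over all blocks, (9) has at most $500g^2$ terms, and $500g^2\,2^{-L}<0.001$.

**The face.** Let $D$ be admissible, and let $I_j$ be the integer nearest to $\rho\langle A_j\rangle$. Every exponent $S^\pm$ and $S$ in (9) is quiet, so (8) gives

$$\sum_j|I_j-\rho\langle A_j\rangle|<0.001 .$$

Thus the constraint of $K(D)$ is equivalent to $U+\sum_jI_j\xi_j\le\lfloor D\rfloor$. Pass to the face (5). By Observation 1, it contains exactly one binary point for each binary $\xi$.

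Consider a test with position $P$. Substitute (9) in (5) and divide by $2^P$. By (8) and the choice of positions, only the 52 sites of this test contribute appreciably modulo 1. More precisely,

$$2^{-P}U\equiv2^{-P}\lfloor D\rfloor+\sum_{i=1}^{50}v_i\zeta_i+v\xi+v'\xi'+\varepsilon\pmod1,\qquad|\varepsilon|<0.002 .\tag{10}$$

Here $\xi,\xi'$ are the variables of the two main windows of the test, and $v,v'$ are the values of its strong offsets. The $\zeta_i$ are the variables of its auxiliary windows, and the $v_i$ are the values of the weak offsets.

We have $|v_i|<0.04$ and $\sum_i|v_i|\ge1$. By changing one $\zeta_i$ at a time, we can move $\sum_iv_i\zeta_i$ from its minimum to its maximum in steps smaller than $0.04$. These sums therefore come within $0.02$ of every real number modulo 1.

Suppose that $v,v'>0$. Fix the $\zeta_i$ so that the sum of the first two terms on the right of (10) is within $0.02$ of $-\max\{v,v'\}-0.05$ modulo 1. Recall that $0.1\le v,v'<0.2$. Up to an error of $0.022$, the number $2^{-P}U$ is then congruent to a number

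- between $-0.25$ and $-0.05$, if $\xi+\xi'\le1$;
- between $0.05$ and $0.15$, if $\xi=\xi'=1$.

The digit $u_{P-1}$ equals 1 exactly when the fractional part of $2^{-P}U$ is at least $\frac12$. So fixing $u_{P-1}=1$ is equivalent to imposing $\xi+\xi'\le1$. If $v,v'<0$, reverse all signs and fix $u_{P-1}=0$.

Different tests have different auxiliary windows, so we can do this for all tests at once. On the resulting face, the variables of the main windows take exactly those binary values that satisfy $\xi+\xi'\le1$ for every test.

Finally, set these inequalities to equality for the tests of types 1 and 2. The variable of $C_{i,l}$ then equals $\xi_{V_l}$ for even $i$, and $1-\xi_{V_l}$ for odd $i$. The tests of type 3 become $\xi_{V_k}+\xi_{V_l}\le1$ for $kl\in E$. The projection of this face on $(\xi_{V_1},\dots,\xi_{V_g})$ is $\operatorname{STAB}(G)$. This completes the proof of Proposition 2. ∎

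## 4 Lower bounds for the convex hulls

### 4.1 The main result

We use two published bounds. Göös et al. [7] give graphs on $g$ vertices with $\operatorname{xc}(\operatorname{STAB}(G))\ge2^{\Omega(g/\log g)}$. Lee et al. [9] give graphs on $g$ vertices for which every semidefinite extended formulation of $\operatorname{STAB}(G)$ has size $2^{g^{\Omega(1)}}$.

**Theorem 1** *Let $\gamma=2^{-1/h}$ for an integer $h$, let $60\le b/c\le h/60$, and let $0\le s_0\le b$. Let $P_n$ be the convex hull of any one of $X_n$, $Y_n$, $Z_n$ and $B_n$. There is a constant $C$, depending only on $h$, such that $P_n$ encodes the stable set polytope of every graph with $g$ vertices whenever $n\ge Cg^{18}$. In particular,*

$$\operatorname{xc}(P_n)\ge2^{\Omega(n^{1/18}/\log n)},$$

*and every semidefinite extended formulation of $P_n$ has size $2^{n^{\Omega(1)}}$.*

*Proof* For $B_n$, apply Proposition 1 to the $N$-system of Proposition 2. For the other three sets, the face $x=cz$, $y=0$ projects onto $\operatorname{conv}(B_n)$. Passing to a face or a projection does not increase the size of a linear or semidefinite extended formulation. So the bounds follow from [7] and [9]. ∎

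A system such as (1), consisting of polynomially many inequalities with sums of minima of linear terms, becomes a compact extended formulation when a variable is introduced for each minimum. Under (2), no such system describes these convex hulls, whatever its coefficients.

### 4.2 Extensions

The first extension concerns the lossless path flow set of [15]. It shows that constant capacities cannot be replaced by slowly growing ones, even if the ratio of bound to capacity is the same at every node.

**Corollary 1** *Let $h$, $b$ and $c$ satisfy (2), and put $c_t=2^{t/h}c$ and $b_t=2^{t/h}b$. The conclusions of Theorem 1 hold for the convex hull of*

$$\Big\{(x,z):\ \sum_{i=1}^tx_i\le b_t,\quad0\le x_t\le c_tz_t,\quad z_t\in\{0,1\}\qquad t\in[1,n]\Big\}.$$

*Proof* Take $X_n$ with $s_0=0$, multiply $x_t$ and $s_t$ by $2^{t/h}$, as in [14], and eliminate $s$. ∎

The second concerns the classical constant capacity lot-sizing set, which for $\gamma=1$ is polynomially solvable [6] and has a compact extended formulation [12].

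**Corollary 2** *Assume (2) and let $d=c-(1-\gamma)b$. The lower bounds of Theorem 1 hold for the convex hull of the solutions to $s_0'=0$ and*

$$s_t'=\gamma s_{t-1}'+x_t'-d,\quad s_t'\ge0,\quad0\le x_t'\le cz_t',\quad z_t'\in\{0,1\}\qquad t\in[1,n].$$

*Proof* On the face $x'=cz'$, substitute $s_t=b-s_t'$ and $z_t=1-z_t'$. This gives $s_t=\gamma s_{t-1}+cz_t\le b$, which is $B_n$ with $s_0=b$. ∎

## 5 Final remarks

The upper limit on $b/c$ in (2) is best possible up to a constant factor. If $b\ge c/(1-\gamma)$, which is about $1.44hc$, then the stock bound is redundant. For any linear objective, each unit produced can then be sold in its best period, or kept, independently of the others. The optimal value for given $(x,z)$ is affine in $(x,z)$, so the linear relaxation already equals $\operatorname{conv}(Y_n)$.

We have not tried to optimize the constant 60 or the exponent 18. The bounds concern exact formulations for long horizons, and say nothing about the practical strength of flow cover inequalities under small losses.

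The integrality of the half-life is essential to our proof, because it lets the small switches represent every integer in a long range. We leave the following open.

**Question:** Is there a fixed rational $\gamma<1$, such as $0.99$, and a fixed ratio $b/c$ for which $\operatorname{xc}(\operatorname{conv}(Y_n))$ is superpolynomial in $n$?
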